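\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\ecert}{\epsilon_{\mathrm{cert}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\eav}{\epsilon_{\mathrm{av}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp Accuracy Certificates for Cutting Plane Methods\\ with Inexact Oracle}
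\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accuracy certificate turns the answers of a first-order oracle into a verifiable error bound. Gladin, Gasnikov and Dvurechensky showed that any cutting plane method with polytopal localizers yields such a certificate through one linear program, even when the oracle is inexact, and they bounded its residual by the volume of the localizer. We determine the best possible bound of this kind, with the exact constant, for every feasible set and every number of constraints. For localizers with $O(n)$ constraints in $\R^n$, it improves the earlier bound by a factor of order $n^{3/2}D/r$, where $D$ is the initial diameter and $r$ is the inradius of the feasible set. The same certificate also adapts to the sublevel sets of the objective, which gives a faster linear rate on smooth problems. Finally, for Vaidya's method we replace the linear program by a formula that takes $O(n^2)$ operations and loses only a constant factor in the radius of the localizer.
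\end{abstract}

\section{Introduction}

Accuracy certificates go back to Nemirovski, Onn and Rothblum \cite{NOR}. A certificate assigns weights to the answers that an algorithm has received from its oracles. The weights produce an approximate solution together with a computable bound on its error, called the residual. For a Lagrange dual problem they also produce an approximate primal solution.

Gladin, Gasnikov and Dvurechensky \cite{GGD} extended this theory to $\delta$-subgradients. They built certificates for all cutting plane methods whose localizers $Q_1,Q_2,\dots$ are polytopes, by solving a linear programming (LP) problem to relative accuracy $\alpha$. Their main result \cite[Theorem 4.1 and Corollary 4.1]{GGD} bounds the optimal value $D_\tau^*$ of this problem and, for small enough localizers, the residual:
\begin{equation}\label{eq:old}
D_\tau^*\ge \frac1{D(Q_1)}\Bigl(\frac{r}{2n\rho(Q_{\tau+1})}-1\Bigr),
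\qquad
\ecert\le \frac{16nD(Q_1)W_\tau}{(1-\alpha)r^2}\,\rho(Q_{\tau+1}).
\end{equation}
Here $\rho(\cdot)$ is the radius of the ball of equal volume, $D(\cdot)$ is the diameter, and $r$ is the inradius of the feasible set $X\subset\R^n$. The quantity $W_\tau$ is at most $\delta$ plus the variation of the objective. This result leaves three questions.
\begin{itemize}
\item What is the true dependence of the residual on the dimension and on the shape of $X$?
\item The best search point converges faster when the objective has large sublevel sets, and it converges even if the variation is infinite. Does the certificate keep up with it?
\item Can one avoid solving a new LP problem each time a certificate is needed, without weakening the bound?
\end{itemize}

\textbf{Related literature.}
Certificates for the ellipsoid method and its variants are constructed in \cite{NOR,RN}. The classical estimate for the best search point compares the localizer with a shrunken copy of $X$; see \cite{NY}. Loginov et al.\ \cite{Log} combine that argument with LP duality to certify a method with centroid cuts. The same reasoning gives a bound without the factor $nD(Q_1)/r$, namely \eqref{eq:main} below with $\rho(X)$ in place of $\rho_m(X)$. It does not take into account that the localizer has few facets. Gladin \cite{Gla} optimizes the weights over compressed cuts and obtains a method that adapts to the dimension spanned by the subgradients.

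The idea of reading weights off the optimality condition of a barrier is well known for analytic centers \cite{GV}. Lee, Sidford and Wong \cite{LSW} and Dadush, V\'egh and Zambelli \cite{DVZ} extract dual certificates from volumetric methods. Their guarantees are expressed through Euclidean radii, up to factors polynomial in $n$. Obozov and Gasnikov \cite{OG} attach barrier weights to a method of optimal oracle complexity and leave their convergence rate open. As far as we know, the exact relation between the residual and the volume has not been determined before. Our tools are classical inequalities of convex geometry, and we quote each one where it is used.

\textbf{Contributions.} Let the localizer have $m$ constraints, and let $\rho_m(X)$ be the least value of $\rho$ on polytopes that contain $X$ and have at most $m$ facets.
\begin{itemize}
\item We strengthen both inequalities in \eqref{eq:old}. After a change of the LP objective, the second becomes
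\[
\ecert\le\frac{W_\tau}{1-\alpha}\cdot\frac{\rho(Q_{\tau+1})}{\rho_m(X)-\rho(Q_{\tau+1})}
\]
(Theorem \ref{thm:main}). For $m=O(n)$, the factor $nD(Q_1)/r$ in \eqref{eq:old} is thereby replaced by $O(n^{-1/2})$. For $\alpha=0$ the new bound is attained, for every $X$ and every $m$ (Theorem \ref{thm:lower}).
\item We show that $X$ may be replaced by any sublevel set of the objective, with no change in the certificate. For an exact oracle and each objective whose sublevel set is interior to $X$, this determines within a factor of $2$ the radius at which a given residual is guaranteed.
\item We prove that barrier weights satisfy the same bounds with an explicit loss that depends only on $m/n$ (Theorem \ref{thm:closed}). For Vaidya's method the certificate costs $O(n^2)$ operations, compared with $\widetilde O(n^\omega)$ in \cite{GGD}, where $\omega$ is the exponent of matrix multiplication.
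\item For smooth Lagrange duals with $k$ inactive constraints, we recover a primal solution with error $O(\rho(Q_{\tau+1})^{2n/(n+k)}+\delta)$. The exponent given by \eqref{eq:old} is $1$.
\end{itemize}

Section \ref{S:setting} recalls the setting. Section \ref{S:sharp} contains the main theorem and the matching lower bounds. Section \ref{S:closed} gives the certificates that need no LP problem, and Section \ref{S:dual} treats primal recovery. Proofs are collected in the appendices.

\section{Certificates and Localizers}\label{S:setting}

The material of this section comes from \cite{NOR,GGD}.

\subsection{Problem Formulation}

A \emph{solid} is a compact convex subset of $\R^n$ with nonempty interior. For a solid $Y$, we write $D(Y)$ for its Euclidean diameter, $r(Y)$ for its inradius, and $\rho(Y)$ for the radius of the ball of volume $\vol Y$. The problem is
\begin{equation}\label{eq:cmp}
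\Opt=\inf_{x\in X}F(x),
\end{equation}
where $X$ is a solid and $F\colon X\to\R\cup\{+\infty\}$ is convex and finite on $\inter X$. We put $\eopt(x)=F(x)-\Opt$.

At step $t$ an algorithm submits a point $x_t$ and receives a vector $e_t$.
\begin{itemize}
\item If $x_t\notin\inter X$, the step is \emph{nonproductive}. Then $e_t\ne0$ and $\la e_t,y-x_t\ra\le0$ for all $y\in X$.
\item If $x_t\in\inter X$, the step is \emph{productive}. Then $e_t$ is a $\delta$-subgradient, $\delta\ge0$:
\begin{equation}\label{eq:delta}
\la e_t,y-x_t\ra\le F(y)-F(x_t)+\delta\qquad\forall y\in X.
\end{equation}
\end{itemize}
Values of $F$ are never used. Let $I_\tau$ be the set of productive steps among the first $\tau$, and let
\[
W_\tau=\max_{t\in I_\tau}\max_{y\in X}\la e_t,y-x_t\ra,
\qquad
X_h=\operatorname{cl}\{x\in X: F(x)\le\Opt+h\}\quad(h>0).
\]
Each $X_h$ is a solid: it contains the result of shrinking a closed ball in $\inter X$ far enough towards a point with $\eopt\le h/2$.

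\subsection{Certificates and Their Residuals}

Fix a solid $Q_1\supseteq X$.

\begin{definition}
A \emph{certificate} is a vector $\xi\in\R^\tau_+$ with $\sum_{t\in I_\tau}\xi_t=1$. Its \emph{residual} and its \emph{induced solution} are
\[
\ecert(\xi)=\max_{x\in Q_1}\sum_{t=1}^\tau\xi_t\la e_t,x_t-x\ra,
\qquad
x[\xi]=\sum_{t\in I_\tau}\xi_tx_t.
\]
\end{definition}

\subsection{Polytopal Localizers}\label{S:poly}

A cutting plane algorithm chooses $x_t\in\inter Q_t$ and then a solid $Q_{t+1}$ containing $\{x\in Q_t:\la e_t,x-x_t\ra\le0\}$. If some $e_t$ vanishes, unit weight on that step is a certificate with zero residual, so we assume that all $e_t\ne0$.

We fix $\tau$ and write $Q=Q_{\tau+1}$. For a \emph{polytope-based} algorithm, $Q_1$ is a polytope and
\[
Q=Q(A,b):=\{x: a_i^\top x\le b_i,\ i=1,\dots,m\},\qquad a_i\neq0.
\]
The rows form three disjoint groups $\cI,\cP,\cN$. Rows in $\cI$ are constraints of $Q_1$. Rows in $\cP$ and $\cN$ come from distinct productive and nonproductive steps $t(i)$, respectively, and satisfy
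\begin{equation}\label{eq:rows}
a_i=e_{t(i)},\qquad a_i^\top x_{t(i)}\le b_i.
\end{equation}
Thus cuts may be shallow and rows may be deleted. Our upper bounds use only this description of $Q$. Examples include the center of gravity method, the inscribed ellipsoid method \cite{TKE}, and the methods of Vaidya \cite{Vai} and Atkinson--Vaidya \cite{AV}.

A \emph{multiplier} is a nonzero $\lambda\in\R^m_+$ with $A^\top\lambda=0$. It satisfies $b^\top\lambda=\lambda^\top(b-Ax)$ for all $x$, and taking $x\in\inter Q$ shows that $b^\top\lambda>0$. Put $d(\lambda)=\sum_{i\in\cP}\lambda_i$. If $d(\lambda)>0$, define the certificate $\xi^\lambda$ by $\xi^\lambda_{t(i)}=\lambda_i/d(\lambda)$ for $i\in\cP\cup\cN$, with all other entries zero, and let
\[
R(\lambda)=\frac{b^\top\lambda}{d(\lambda)},
\qquad
\eav(\lambda)=\sum_{t\in I_\tau}\xi^\lambda_t\,\eopt(x_t).
\]

\begin{proposition}[\cite{GGD}]\label{prop:basic}
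If $\lambda$ is a multiplier with $d(\lambda)>0$, then
\[
\ecert(\xi^\lambda)\le R(\lambda),
\qquad
0\le\eopt(x[\xi^\lambda])\le\eav(\lambda)\le\ecert(\xi^\lambda)+\delta.
\]
\end{proposition}

The short argument is recalled in Appendix \ref{A:basic}.

\section{Sharp Bounds on the Residual}\label{S:sharp}

\subsection{Circumscribed Polytopes}

\begin{definition}
For a solid $Y$ and $m\ge n+1$, let $\rho_m(Y)$ be the minimum of $\rho(P)$ over polytopes $P\supseteq Y$ with at most $m$ facets.
\end{definition}

The minimum is attained by compactness, since convex sets of bounded volume that contain $Y$ are uniformly bounded. Ratios such as $\rho(Q)/\rho_m(Y)$ are affine invariant. Put
\[
\ell=\ln\Bigl(1+\frac mn\Bigr),\qquad \beta=\max\Bigl\{1,\frac17\sqrt{\frac n\ell}\Bigr\}.
\]
The next lemma is a known estimate of Carl--Pajor and Gluskin \cite{CP,Glu}, with explicit constants.

\begin{lemma}\label{lem:few}
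If a polytope $P$ with at most $m$ facets contains a ball of radius $r$, then $(\vol P)^{1/n}\ge \ee^{-1}r\sqrt{\pi/\ell}$. Consequently $\rho_m(Y)\ge\max\{\rho(Y),\beta r(Y)\}$ for every solid $Y$.
\end{lemma}

See Appendix \ref{A:few} for the proof.

\subsection{Isoperimetric Multipliers}

All our upper bounds come from one property of a multiplier: it controls the volume of the polytopes obtained by translating the constraints of $Q$.

\begin{definition}\label{def:iso}
Let $\kappa\ge1$. A multiplier $\lambda$ is \emph{$\kappa$-isoperimetric} if
\begin{equation}\label{eq:iso}
\frac{\rho(Q(A,c))}{\rho(Q)}\le\kappa\,\frac{c^\top\lambda}{b^\top\lambda}
\end{equation}
for every $c\in\R^m$ such that $Q(A,c)$ has nonempty interior.
\end{definition}

The sets $Q(A,c)$ are bounded because $Q$ is. The property is preserved by affine changes of variables, by positive scaling of $\lambda$, and by positive scaling of a row together with the inverse scaling of $\lambda_i$.

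\begin{lemma}\label{lem:area}
Assign each facet of $Q$ to one row that defines it. Let $S_i$ be the $(n-1)$-dimensional volume of the facet assigned to row $i$, or $0$ if there is none. Then $\lambda^\circ_i=S_i/\|a_i\|_2$ defines a $1$-isoperimetric multiplier.
\end{lemma}

See Appendix \ref{A:area} for the proof.

\begin{lemma}\label{lem:key}
Let $\lambda$ be $\kappa$-isoperimetric and let $\kappa\rho(Q)<\rho_m(X)$. Then $d(\lambda)>0$ and
\begin{equation}\label{eq:keyW}
R(\lambda)\le W_\tau\,\frac{\kappa\rho(Q)}{\rho_m(X)-\kappa\rho(Q)}.
\end{equation}
Moreover, for every $h>0$ such that $\theta:=\kappa\rho(Q)/\rho_m(X_h)<1$,
\begin{equation}\label{eq:keyh}
R(\lambda)\le\frac{\theta}{1-\theta}(h+\delta),
\qquad
\eopt(x[\xi^\lambda])\le\theta h+\delta.
\end{equation}
\end{lemma}

See Appendix \ref{A:key} for the proof.

\begin{remark}
For $\lambda^\circ$, the lemma says that the induced solution is $(h+\delta)$-optimal as soon as $\vol Q<\vol X_h$. For $\delta=0$ this is the classical guarantee for the best search point. Selecting that point requires values of $F$, whereas $x[\xi^{\lambda^\circ}]$ does not.
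\end{remark}

\subsection{Certificates from Linear Programming}

Consider the set
\[
\Lambda=\{\lambda\in\R^m_+: A^\top\lambda=0,\ b^\top\lambda\le2\},
\]
which is compact because $b^\top\lambda=\lambda^\top(b-Ax)$ with $b-Ax>0$ for $x\in\inter Q$. We use two LP problems over it:
\begin{equation}\label{eq:lp}
D_\tau^*=\max_{\lambda\in\Lambda}\sum_{i\in\cP}\lambda_i\|a_i\|_2,
\qquad
d_\tau^*=\max_{\lambda\in\Lambda}d(\lambda).
\end{equation}
The first is the problem of \cite{GGD}. The second differs only in its objective.

\begin{theorem}\label{thm:main}
Let $\rho(Q)<\rho_m(X)$. Then
\begin{equation}\label{eq:mainD}
D_\tau^*\ge\frac{2}{D(X)}\Bigl(\frac{\rho_m(X)}{\rho(Q)}-1\Bigr).
\end{equation}
Let $\alpha\in[0,1)$, and let $\lambda\in\Lambda$ satisfy $d(\lambda)\ge(1-\alpha)d_\tau^*$. Then $\xi^\lambda$ is well defined and
\begin{equation}\label{eq:main}
\ecert(\xi^\lambda)\le\frac{W_\tau}{1-\alpha}\cdot\frac{\rho(Q)}{\rho_m(X)-\rho(Q)}.
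\end{equation}
For every $h>0$ with $\rho(Q)<\rho_m(X_h)$, the same certificate satisfies
\begin{equation}\label{eq:mainh}
\ecert(\xi^\lambda)\le\frac{h+\delta}{1-\alpha}\cdot\frac{\rho(Q)}{\rho_m(X_h)-\rho(Q)}.
\end{equation}
\end{theorem}

See Appendix \ref{B:main} for the proof. The facet areas enter only the analysis and need not be computed.

\begin{remark}
Let $r=r(X)$. By Lemma \ref{lem:few}, the right-hand side of \eqref{eq:mainD} is at least $4n\beta$ times the first bound in \eqref{eq:old}. The second bound in \eqref{eq:old} assumes $\rho(Q)\le(1-\alpha)r^2/(16nD(Q_1))$, which implies $\rho(Q)\le r/32$. In that range, \eqref{eq:main} is smaller by a factor of at least
\[
15\,n\beta\,D(Q_1)/r.
\]
For $m=O(n)$, the product $n\beta$ has order $n^{3/2}$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:mainh} needs no bound on the variation of $F$. Taking $h=1$ shows that, for fixed $\alpha$, the residual tends to zero with the volume on every problem \eqref{eq:cmp}, including those where $F$ is unbounded above. Letting $h$ depend on $\rho(Q)$ improves the rate. Suppose that $\eopt(x)\le\frac M2\|x-x_*\|_2^2$ on a ball in $X$ with center $x_*$ and radius $2\rho(Q)/\beta$. For $h=2M\rho(Q)^2/\beta^2$, Lemma \ref{lem:few} gives $\rho_m(X_h)\ge2\rho(Q)$. Hence
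\[
(1-\alpha)\,\ecert(\xi^\lambda)\le 2M\rho(Q)^2/\beta^2+\delta.
\]
\end{remark}

\begin{remark}
The proofs of \eqref{eq:keyW}, \eqref{eq:mainD} and \eqref{eq:main} do not use \eqref{eq:delta}. They therefore cover variational inequalities with an inexact oracle, a direction proposed in \cite{GGD}. Suppose that an operator $\Phi$ satisfies $\la\Phi(y),x_t-y\ra\le\la e_t,x_t-y\ra+\delta$ for $y\in X$ and $t\in I_\tau$. Averaging, as in \cite{NOR}, gives $\la\Phi(y),x[\xi]-y\ra\le\ecert(\xi)+\delta$ for all $y\in X$.
\end{remark}

\subsection{Lower Bounds}

The next theorem applies to all certificates, however they are computed. In it, a \emph{run} means a run of a polytope-based algorithm with $\delta=0$ that ends with a localizer $Q$ having at most $m$ rows.

\begin{theorem}\label{thm:lower}
Let $X$ be a solid, let $Q_1\supseteq X$ be a polytope, and let $m\ge n+1$.
\begin{enumerate}
\item[(a)] For every sufficiently small $\varrho>0$, there are a convex function $F$ and a run with $\rho(Q)=\varrho$ in which every certificate satisfies
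\[
\ecert(\xi)\ge W_\tau\,\frac{\varrho}{\rho_m(X)-\varrho}>0.
\]
\item[(b)] Let $F$ be any objective and let $h>0$ be such that $X_h\subset\inter X$. For every $\varrho>\rho_m(X_h)$, there is a run with $\rho(Q)\le\varrho$ in which every certificate satisfies $\ecert(\xi)>h$.
\end{enumerate}
\end{theorem}

See Appendix \ref{B:lower} for the proof.

\begin{remark}
Part (a) shows that \eqref{eq:main} with $\alpha=0$ is exact. If $X$ is a ball and $m\ge2n$, the circumscribed cube gives $\rho_m(X)\le r\sqrt n$. So for $2n\le m=O(n)$, the best bound in terms of $W_\tau$, $r$, $n$ and small $\rho(Q)$ has order $W_\tau\rho(Q)/(r\sqrt n)$.

Part (b) concerns a single objective. For $\alpha=\delta=0$, inequality \eqref{eq:mainh} guarantees residual at most $h$ once $\rho(Q)\le\rho_m(X_h)/2$. No threshold above $\rho_m(X_h)$ gives this guarantee.
\end{remark}

\section{Building Certificates without Linear Programming}\label{S:closed}

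Many methods already compute data from which an isoperimetric multiplier can be read off. For $x\in\inter Q$, let
\[
s=b-Ax,\qquad H=\sum_{i=1}^m\frac{a_ia_i^\top}{s_i^2},\qquad \sigma_i=\frac{a_i^\top H^{-1}a_i}{s_i^2}.
\]
Given positive weights $w_1,\dots,w_m$, put
\begin{equation}\label{eq:formula}
z=\sum_{i=1}^m\frac{w_ia_i}{s_i},
\qquad
\lambda_i=\frac{w_i}{s_i}-\frac{a_i^\top H^{-1}z}{s_i^2}.
\end{equation}
We say that $x$ is \emph{$w$-centered} if
\begin{equation}\label{eq:centered}
\sqrt{\sigma_i\,z^\top H^{-1}z}\le w_i/3,\qquad i=1,\dots,m.
\end{equation}
For $w=\mathbf 1$, the vector $z$ is the gradient of the logarithmic barrier. For $w=\sigma$, it is the gradient of the volumetric barrier $\frac12\ln\det H$. Thus \eqref{eq:centered} holds near the analytic center and near the volumetric center, respectively. Given $w$ and $H^{-1}$, both \eqref{eq:formula} and \eqref{eq:centered} are evaluated in $O(mn)$ operations.

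\begin{theorem}\label{thm:closed}
The following multipliers are $\kappa$-isoperimetric, so Lemma \ref{lem:key} applies to them.
\begin{enumerate}
\item[(a)] The vector \eqref{eq:formula} at a $w$-centered point, with
\[
\kappa=\frac{2\sum_iw_i}{(n+1)\min_iw_i}.
\]
In particular, $\kappa=2m/(n+1)$ for $w=\mathbf 1$.
\item[(b)] The vector \eqref{eq:formula} with $w=\sigma$ at a $\sigma$-centered point, with $\kappa=\ee\sqrt{m/n}$. At such a point we also have
\begin{equation}\label{eq:det}
2\le(\det H)^{1/(2n)}(\vol Q)^{1/n}\le2\ee\sqrt{m/n}.
\end{equation}
\item[(c)] The vector of John's contact weights of the largest ellipsoid inscribed in $Q$, with $\kappa=5\sqrt{\ln(1+m/n)}$.
\end{enumerate}
\end{theorem}

See Appendix \ref{B:closed} for the proof and for the normalization in (c).

We now specialize to Vaidya's method, started from a simplex or a box. Let $V_t$ be the minimum of the volumetric barrier of $Q_t$. The method has three standard properties \cite{Vai,Ans}. There are absolute constants $c_0,C_0>0$ such that
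\begin{equation}\label{eq:vaidya}
m\le C_0n,\qquad \min_i\sigma_i\ge c_0\ \text{ at }x_{\tau+1},\qquad V_{\tau+1}\ge V_1+c_0\tau-C_0n.
\end{equation}
By the second property, \eqref{eq:centered} asks only for centering to a fixed absolute accuracy. We assume that the centering steps are continued until it holds at $x_{\tau+1}$. The method computes $H^{-1}$ and $\sigma$ in any case.

\begin{corollary}\label{cor:vaidya}
For Vaidya's method, \eqref{eq:formula} with $w=\sigma$ takes $O(n^2)$ additional operations per step. There is an absolute constant $C$ such that, for every $h>0$ and all
\[
\tau\ge C\Bigl(n+\ln\frac{\vol Q_1}{\vol X_h}\Bigr),
\]
the certificate is well defined, $\ecert(\xi^\lambda)\le h+\delta$, and $\eopt(x[\xi^\lambda])\le h/2+\delta$.
\end{corollary}

See Appendix \ref{B:vaidya} for the proof.

\begin{remark}
This number of steps involves no Lipschitz constant, no inradius and no $\ln n$ term. If the variation of $F$ is at most $B$ and $h\le B$, convexity gives $\vol X_h\ge(h/B)^n\vol X$. The number of steps is then $O\bigl(n+n\ln(B/h)+\ln(\vol Q_1/\vol X)\bigr)$, and it is smaller when the sublevel sets are larger.
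\end{remark}

\section{Faster Recovery of a Primal Solution}\label{S:dual}

Consider a solvable convex problem $f_*=\min\{f(u):u\in U,\ g(u)\le0\}$ with $n$ functional constraints, satisfying the Slater condition. As in \cite[Section 3]{GGD}, its dual is \eqref{eq:cmp} with
\[
F(x)=-\inf_{u\in U}\{f(u)+\la x,g(u)\ra\},
\qquad
X=\{x\ge0:\|x\|_p\le L+1\}.
\]
Here $L\ge\|x_*\|_p$ for a dual solution $x_*$, and $F$ is assumed finite on $X$. If $u_t$ solves the inner problem at $x_t$ to accuracy $\delta$, then $e_t=-g(u_t)$ satisfies \eqref{eq:delta}. By \cite[Proposition 3.1]{GGD}, the point $\hat u=\sum_{t\in I_\tau}\xi_tu_t$ satisfies
\begin{equation}\label{eq:primal}
\max\bigl\{f(\hat u)-f_*,\ \|[g(\hat u)]_+\|_q\bigr\}\le\ecert(\xi)+\delta,
\end{equation}
where $q$ is the exponent conjugate to $p$. All our residual bounds therefore carry over to $\hat u$.

More can be said if, for some $v\in\R^n$ and $M>0$,
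\begin{equation}\label{eq:smooth}
F(x)\le F(x_*)+\la v,x-x_*\ra+\tfrac M2\|x-x_*\|_2^2\qquad\forall x\in X.
\end{equation}
This holds, for instance, when $f$ is strongly convex and $g$ is Lipschitz. In that case $v=-g(u_*)$ for the primal solution $u_*$, so the nonzero entries of $v$ correspond to the inactive constraints.

\begin{corollary}\label{cor:dual}
Suppose that \eqref{eq:smooth} holds and that $v$ has $k$ nonzero entries. There are $\varrho_0,C_1>0$, depending only on $n$, $M$ and $v$, such that for $\rho(Q)\le\varrho_0$ the certificate of Theorem \ref{thm:main} gives
\[
\max\bigl\{f(\hat u)-f_*,\ \|[g(\hat u)]_+\|_q\bigr\}
\le\frac{C_1\,\rho(Q)^{2n/(n+k)}+\delta}{1-\alpha}+\delta.
\]
\end{corollary}

See Appendix \ref{B:dual} for the proof. Neither the algorithm nor the certificate needs to know $M$, $v$ or $k$.

\section{Conclusions}

We have found the exact worst-case residual of a polytope-based cutting plane method as a function of the volume and the number of constraints of its localizer. A single LP problem attains it, and the resulting certificate also adapts to the sublevel sets of the objective. Both facts follow from the isoperimetric property of the facet areas. Barrier weights have this property approximately, which removes the LP problem from Vaidya's method.

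The lower bounds concern the whole class of polytope-based algorithms, and a particular method may do better. We do not know whether the losses in parts (b) and (c) of Theorem \ref{thm:closed} have the best possible order. Our operation counts refer to exact arithmetic, and we have not tested the certificates numerically.

\appendix

\section{Proofs of the Proposition and the Lemmas}

\subsection{Proof of Proposition \ref{prop:basic}}\label{A:basic}

Let $x\in Q_1$. By \eqref{eq:rows}, and since $x$ satisfies the rows in $\cI$,
\[
\sum_{i\in\cP\cup\cN}\lambda_ia_i^\top(x_{t(i)}-x)\le\sum_{i=1}^m\lambda_i(b_i-a_i^\top x)=b^\top\lambda.
\]
Dividing by $d(\lambda)$ gives $\ecert(\xi^\lambda)\le R(\lambda)$.

Now let $y\in X$ with $F(y)<\infty$. Productive steps satisfy $F(x_t)-F(y)\le\la e_t,x_t-y\ra+\delta$, and nonproductive steps satisfy $0\le\la e_t,x_t-y\ra$. Sum these inequalities with weights $\xi^\lambda_t$ and let $F(y)\to\Opt$. This gives $\eav(\lambda)\le\ecert(\xi^\lambda)+\delta$. Finally, $\eopt(x[\xi^\lambda])\le\eav(\lambda)$ by convexity. \qed

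\subsection{Proof of Lemma \ref{lem:few}}\label{A:few}

We follow the Gaussian argument of \cite{Glu}. Put the center of the ball at the origin. Then $P$ contains the intersection of at most $m$ slabs $\{|\la u_i,y\ra|\le r\}$, where the $u_i$ are its unit facet normals. By \v{S}id\'ak's inequality \cite{Sid}, a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Take the Gaussian measure with covariance $\frac{r^2}{2\ell}I$. Its density is at most $(\pi r^2/\ell)^{-n/2}$, and each slab has measure at least $1-\ee^{-\ell}=m/(m+n)$. Therefore
\[
\vol P\ge\Bigl(\frac{\pi r^2}{\ell}\Bigr)^{n/2}\Bigl(\frac m{m+n}\Bigr)^m\ge\Bigl(\frac{\pi r^2}{\ell}\Bigr)^{n/2}\ee^{-n}.
\]
The unit ball has volume at most $(2\pi\ee/n)^{n/2}$, so $\rho(P)\ge r\sqrt{n/(2\ee^3\ell)}$. It remains to note that $2\ee^3<49$ and $\rho_m(Y)\ge\rho(Y)\ge r(Y)$. \qed

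\subsection{Proof of Lemma \ref{lem:area}}\label{A:area}

Let $u_i=a_i/\|a_i\|_2$. The divergence theorem, applied to constant vector fields and to $x\mapsto x$, gives
\[
A^\top\lambda^\circ=\sum_iS_iu_i=0,\qquad b^\top\lambda^\circ=n\vol Q.
\]
Minkowski's first inequality \cite[Theorem 7.2.1]{Sch} states that every solid $K$ satisfies
\[
\sum_iS_i\max_{y\in K}\la u_i,y\ra\ge n(\vol Q)^{(n-1)/n}(\vol K)^{1/n}.
\]
For $K=Q(A,c)$, the left-hand side is at most $c^\top\lambda^\circ$. Dividing by $b^\top\lambda^\circ$ gives \eqref{eq:iso} with $\kappa=1$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{A:key}

Let $Y\subseteq X$ be a solid and put $c_i=\max_{y\in Y}a_i^\top y$. The polytope $Q(A,c)$ contains $Y$ and has at most $m$ facets. Hence $\rho(Q(A,c))\ge\rho_m(Y)$, and \eqref{eq:iso} gives
\[
\Bigl(\frac{\rho_m(Y)}{\kappa\rho(Q)}-1\Bigr)b^\top\lambda\le\sum_{i=1}^m\lambda_i(c_i-b_i).
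\]
The rows in $\cI\cup\cN$ hold on $X$, so $c_i\le b_i$ for them. Applying \eqref{eq:rows} to the other rows, we obtain
\begin{equation}\label{eq:master}
\Bigl(\frac{\rho_m(Y)}{\kappa\rho(Q)}-1\Bigr)b^\top\lambda
\le\sum_{i\in\cP}\lambda_i\max_{y\in Y}\la e_{t(i)},y-x_{t(i)}\ra.
\end{equation}

First take $Y=X$. The left-hand side is positive, so $d(\lambda)>0$. The right-hand side is at most $W_\tau d(\lambda)$, which proves \eqref{eq:keyW}.

Next take $Y=X_h$. By \eqref{eq:delta}, a productive step satisfies $\la e_t,y-x_t\ra\le h+\delta-\eopt(x_t)$ whenever $\eopt(y)\le h$. By continuity, this holds for all $y\in X_h$. Dividing \eqref{eq:master} by $d(\lambda)$ gives
\[
(\theta^{-1}-1)R(\lambda)\le h+\delta-\eav(\lambda).
\]
Since $\eav(\lambda)\ge0$, the first inequality in \eqref{eq:keyh} follows. Proposition \ref{prop:basic} also gives $R(\lambda)\ge\eav(\lambda)-\delta$. Substituting this yields $\theta^{-1}(\eav(\lambda)-\delta)\le h$, which implies the second inequality. \qed

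\section{Proofs of the Theorems and Corollaries}

\subsection{Proof of Theorem \ref{thm:main}}\label{B:main}

Scale the multiplier of Lemma \ref{lem:area} so that $b^\top\lambda^\circ=2$. Then $\lambda^\circ\in\Lambda$. Apply \eqref{eq:master} to it with $Y=X$ and $\kappa=1$. For $i\in\cP$ we have $x_{t(i)}\in X$, so the corresponding maximum is at most $\|a_i\|_2D(X)$. Thus
\[
2\Bigl(\frac{\rho_m(X)}{\rho(Q)}-1\Bigr)\le D(X)\sum_{i\in\cP}\lambda_i^\circ\|a_i\|_2\le D(X)D_\tau^*,
\]
which is \eqref{eq:mainD}.

By Lemma \ref{lem:key}, $d(\lambda)\ge(1-\alpha)d(\lambda^\circ)>0$. Hence $\xi^\lambda$ is defined, and Proposition \ref{prop:basic} gives
\[
\ecert(\xi^\lambda)\le\frac2{d(\lambda)}\le\frac{2}{(1-\alpha)d(\lambda^\circ)}=\frac{R(\lambda^\circ)}{1-\alpha}.
\]
Now \eqref{eq:main} and \eqref{eq:mainh} follow from \eqref{eq:keyW} and \eqref{eq:keyh} with $\kappa=1$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{B:lower}

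In both parts all steps are productive. The algorithm adds every cut without relaxation and deletes the initial rows at the last step.

\emph{Part (a).} Translate so that $0\in\inter X$. Let $P=\{x:a_i^\top x\le1,\ i=1,\dots,\tau\}$, with $\tau\le m$, be an irredundant description of a polytope that attains $\rho_m(X)$. Put $F(x)=\max_ia_i^\top x$ and $\theta=\varrho/\rho_m(X)$. For small $\varrho$ we have $\theta<1$ and $\theta P\subset\inter X$.

Choose $x_i$ in the relative interior of the $i$th facet of $\theta P$. Then $e_i=a_i$ is the gradient of $F$ at $x_i$, and the cut is $a_i^\top x\le\theta$. Each $x_i$ satisfies the other cuts strictly, so $x_i\in\inter Q_i$. The final localizer is $Q=\theta P$, and $\rho(Q)=\varrho$.

Since $x_i\in\inter X$ and $X\subseteq P$, we have $0<W_\tau\le1-\theta$. Taking $x=0$ in the definition of the residual gives, for every certificate,
\[
\ecert(\xi)\ge\sum_i\xi_ia_i^\top x_i=\theta\ge W_\tau\frac{\theta}{1-\theta}=W_\tau\frac{\varrho}{\rho_m(X)-\varrho}.
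\]

\emph{Part (b).} The function $F$ is continuous on the compact set $X_h\subset\inter X$, so it has a minimizer. Translate this minimizer to the origin. Choose $\gamma>1$ such that $\gamma X_h\subset\inter X$ and $\gamma\rho_m(X_h)\le\varrho$. By convexity, $X_{\gamma h}\subseteq\gamma X_h$.

Let $P=\{x:p_i^\top x\le1,\ i=1,\dots,\tau\}$, with $\tau\le m$ and $p_i\ne0$, attain $\rho_m(X_h)$. Choose levels
\[
\gamma h\ge h_1>h_2>\dots>h_\tau>h,
\]
and let $x_i$ maximize $p_i^\top x$ over $X_{h_i}$. This set lies in $\inter X$, and the constraint $\eopt(x)\le h_i$ is strict at the origin. By the Karush--Kuhn--Tucker conditions, $\eopt(x_i)=h_i$ and some positive multiple $e_i$ of $p_i$ is a subgradient at $x_i$. Let the oracle return this subgradient.

For $j>i$ we have $\la e_i,x_j-x_i\ra\le h_j-h_i<0$, so $x_j\in\inter Q_j$. The final localizer $Q=\{x:p_i^\top x\le p_i^\top x_i,\ i\le\tau\}$ contains $X_h$. It is contained in $\gamma P$, because $x_i\in\gamma X_h\subseteq\gamma P$. Hence $Q$ is a solid with $\rho(Q)\le\varrho$. Taking $x=0$ again, we get
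\[
\ecert(\xi)\ge\sum_i\xi_i\la e_i,x_i\ra\ge\sum_i\xi_ih_i>h
\]
for every certificate. \qed

\subsection{Proof of Theorem \ref{thm:closed}}\label{B:closed}

The proof has four parts. We first check that \eqref{eq:formula} is a multiplier. We then prove (a) by comparing parallel sections of a simplex. Next we derive a volume estimate from the Brascamp--Lieb inequality, and finally we use it for (b) and (c). Throughout, $c$ is such that $Q(A,c)$ is a solid, so that $c^\top\lambda>0$ for every multiplier $\lambda$.

\paragraph{The vector \eqref{eq:formula} is a multiplier.}
We have $A^\top\lambda=z-HH^{-1}z=0$. Put $v_i=\lambda_is_i$. By the Cauchy--Schwarz inequality and \eqref{eq:centered},
\[
|v_i-w_i|=\frac{|a_i^\top H^{-1}z|}{s_i}\le\sqrt{\sigma_i\,z^\top H^{-1}z}\le\frac{w_i}3.
\]
Therefore
\begin{equation}\label{eq:v}
\tfrac23w_i\le v_i\le\tfrac43w_i,\qquad b^\top\lambda=\lambda^\top s=\sum_iv_i.
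\end{equation}

\paragraph{Part (a).}
We use Fradelizi's theorem \cite{Fra}. It says that if a $k$-dimensional section of an $N$-dimensional convex body passes through its centroid, then no parallel section is larger in volume by a factor of more than $((N+1)/(k+1))^k$.

Let $\Delta=\{\zeta\in\R^m_+:\sum_i\zeta_i=1\}$, whose centroid is $\bar\zeta=\mathbf 1/m$. The linear map $y\mapsto(\lambda_ia_i^\top y)_{i\le m}$ is injective, because $\lambda>0$ and $A$ has rank $n$. Its image $E$ is parallel to the affine hull of $\Delta$, because $A^\top\lambda=0$. For $\zeta\in\Delta$, put
\[
\varphi(\zeta)=\bigl(\vol_n(\Delta\cap(\zeta+E))\bigr)^{1/n}.
\]
This function is concave by the Brunn--Minkowski inequality. Fradelizi's theorem with $N=m-1$ and $k=n$ gives $\varphi(\bar\zeta)\ge\frac{n+1}m\max\varphi$; for $m=n+1$ this is trivial.

The affine map
\[
y\mapsto\Bigl(\frac{\lambda_i(c_i-a_i^\top y)}{c^\top\lambda}\Bigr)_{i\le m}
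\]
takes $Q(A,c)$ onto a section of $\Delta$ parallel to $E$. On that section $\varphi$ equals $J\rho(Q(A,c))/c^\top\lambda$, where $J>0$ does not depend on $c$.

For $c=b$, the section contains the point $\zeta=v/\sum_iv_i$. Let $\nu=\min_i\zeta_i$. Then $\zeta=m\nu\bar\zeta+(1-m\nu)\zeta'$ for some $\zeta'\in\Delta$, and hence
\[
\varphi(\zeta)\ge m\nu\,\varphi(\bar\zeta)\ge(n+1)\nu\max\varphi.
\]
This is \eqref{eq:iso} with $\kappa=1/((n+1)\nu)$. By \eqref{eq:v}, $1/\nu\le2\sum_iw_i/\min_iw_i$, which proves (a).

\paragraph{A volume estimate.}
Let $u_i=a_i/\|a_i\|_2$, and suppose that $\sum_i\mu_iu_iu_i^\top=I$ with $\mu_i\ge0$. Taking traces gives $\sum_i\mu_i=n$. Ball's form of the Brascamp--Lieb inequality \cite{Bal} states that nonnegative integrable functions $f_i$ satisfy
\[
\int_{\R^n}\prod_if_i(\la u_i,y\ra)^{\mu_i}\,dy\le\prod_i\Bigl(\int_\R f_i\Bigr)^{\mu_i},
\]
where the products run over the indices with $\mu_i>0$.

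As in \cite{Bal}, we apply it to one-sided exponentials. Let $\lambda$ be a multiplier that is positive on these indices, put $\eta=n/c^\top\lambda$, and take
\[
f_i(t)=\exp\Bigl(-\frac{\eta\lambda_i}{\mu_i}\bigl(c_i-\|a_i\|_2t\bigr)\Bigr)\mathbf 1\{\|a_i\|_2t\le c_i\},
\qquad
\int_\R f_i=\frac{\mu_i}{\eta\lambda_i\|a_i\|_2}.
\]
On $Q(A,c)$, the integrand on the left is at least $\exp(-\eta\lambda^\top(c-Ay))=\ee^{-n}$. It follows that
\begin{equation}\label{eq:BL}
(\vol Q(A,c))^{1/n}\le\frac{\ee\,c^\top\lambda}{n}\prod_i\Bigl(\frac{\mu_i}{\lambda_i\|a_i\|_2}\Bigr)^{\mu_i/n}.
\end{equation}

\paragraph{Parts (b) and (c).}
For (b), change variables and rescale the rows so that $x=0$, $H=I$ and $b=s=\mathbf 1$. This multiplies volumes by $(\det H)^{1/2}$. Now $\|a_i\|_2^2=\sigma_i$, $\lambda_i=v_i$, and $\sum_i\sigma_iu_iu_i^\top=I$, so \eqref{eq:BL} applies with $\mu=\sigma$. By \eqref{eq:v} and the weighted AM--GM inequality,
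\[
\prod_i\Bigl(\frac{\sqrt{\sigma_i}}{v_i}\Bigr)^{\sigma_i/n}
\le\frac32\Bigl(\prod_i(1/\sigma_i)^{\sigma_i/n}\Bigr)^{1/2}
\le\frac32\sqrt{\frac mn}.
\]
Also $b^\top\lambda\le4n/3$ by \eqref{eq:v}. Hence
\begin{equation}\label{eq:volum}
(\vol Q(A,c))^{1/n}\le2\ee\sqrt{\frac mn}\;\frac{c^\top\lambda}{b^\top\lambda}.
\end{equation}

The map $y\mapsto Ay$ is an isometric embedding, and $Q$ contains $\{y:\|Ay\|_\infty\le1\}$. By Vaaler's theorem \cite{Vaa}, every section of $[-1,1]^m$ by an $n$-dimensional linear subspace has volume at least $2^n$. Thus $(\vol Q)^{1/n}\ge2$. Dividing \eqref{eq:volum} by this inequality gives \eqref{eq:iso} with $\kappa=\ee\sqrt{m/n}$. The same two inequalities with $c=b$ give \eqref{eq:det}.

For (c), change variables so that the largest inscribed ellipsoid is the unit ball, and normalize the rows to $\|a_i\|_2=1$. John's theorem (see \cite{Bal}) provides contact weights $\lambda_i\ge0$, supported on rows with $b_i=1$, such that
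\[
\sum_i\lambda_ia_i=0,\qquad\sum_i\lambda_ia_ia_i^\top=I.
\]
Thus $\lambda$ is a multiplier and $b^\top\lambda=n$. Inequality \eqref{eq:BL} with $\mu=\lambda$ reads $(\vol Q(A,c))^{1/n}\le\ee\,c^\top\lambda/b^\top\lambda$. Lemma \ref{lem:few} gives $(\vol Q)^{1/n}\ge\ee^{-1}\sqrt{\pi/\ell}$. So \eqref{eq:iso} holds with $\kappa=\ee^2\sqrt{\ell/\pi}\le5\sqrt\ell$. \qed

\subsection{Proof of Corollary \ref{cor:vaidya}}\label{B:vaidya}

The operation count follows from $m\le C_0n$. Apply the upper bound in \eqref{eq:det} at the exact volumetric center of $Q$, and the lower bound at the exact volumetric center of $Q_1$. Together with \eqref{eq:vaidya}, this gives
\[
\frac{\rho(Q)}{\rho(Q_1)}\le\ee\sqrt{\frac mn}\;\ee^{-(V_{\tau+1}-V_1)/n}\le\sqrt{C_0}\;\ee^{1+C_0-c_0\tau/n}.
\]
By Theorem \ref{thm:closed}(b), the multiplier is $\kappa$-isoperimetric with $\kappa\le\ee\sqrt{C_0}$. Since $\rho_m(X_h)\ge\rho(X_h)$,
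\[
\theta=\frac{\kappa\rho(Q)}{\rho_m(X_h)}\le C_0\,\ee^{2+C_0-c_0\tau/n}\Bigl(\frac{\vol Q_1}{\vol X_h}\Bigr)^{1/n}.
\]
If $C$ is large enough, then $\theta\le1/2$ for all $\tau$ in the stated range. As $\rho_m(X_h)\le\rho_m(X)$, Lemma \ref{lem:key} applies. The claims follow from \eqref{eq:keyh} and Proposition \ref{prop:basic}. \qed

\subsection{Proof of Corollary \ref{cor:dual}}\label{B:dual}

Choose $\eta\in(0,1/n]$ such that $\eta\|v\|_1+Mn\eta^2/2\le1$. For $h\in(0,1]$, consider the box
\[
B_h=x_*+\prod_{i=1}^n[0,l_i],\qquad
l_i=\begin{cases}\eta h,&v_i\ne0,\\ \eta\sqrt h,&v_i=0.\end{cases}
\]
It lies in $X$, because $x_*\ge0$, $\|x_*\|_p\le L$ and $\sum_il_i\le1$. By \eqref{eq:smooth}, $\eopt\le h$ on $B_h$, so $B_h\subseteq X_h$. Moreover, $\rho(B_h)=\rho(B_1)h^{(n+k)/(2n)}$.

Put $\varrho_0=\rho(B_1)/2$. If $\rho(Q)\le\varrho_0$, take $h=(\rho(Q)/\varrho_0)^{2n/(n+k)}$. Then $\rho_m(X_h)\ge\rho(B_h)=2\rho(Q)$, and \eqref{eq:mainh} gives $\ecert(\xi^\lambda)\le(h+\delta)/(1-\alpha)$. The claim follows from \eqref{eq:primal} with $C_1=\varrho_0^{-2n/(n+k)}$. \qed

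\end{document}
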